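# Sharp Bounds for Planar Dial-a-Ride Routing with Vehicle-Customer Coordination

Claude

*Autonomous unpublished manuscript*

A vehicle can pool more customers if they walk to and from their stops. This paper quantifies that effect in the worst case. We study dial-a-ride routing in the Euclidean or Manhattan plane, with capacity $Q$ and no time windows. Every customer must be served and has a walking limit, at both ends of the trip, between $\alpha$ and $1/4$ of the trip's length. First, we prove that the worst-case ratio between the optimal route length and the classical tour-plus-flow lower bound is $\Theta(\min\{Q^{1/3},\alpha^{-1/2}\})$. Second, we give a polynomial-time approximation algorithm with this ratio in the Euclidean plane. The ratio is constant for each fixed $\alpha>0$, whatever the capacity. Without walking, it is $O(Q^{1/3})$ in both norms, which improves on the exponent $1/2$ known for general metrics. Third, for $\alpha>0$, we approach the cost of perfect pooling with nearly direct rides, up to an additive multiple of the shortest tour through all addresses. The proofs use Jones's traveling salesman theorem to share vehicles among trips of very different lengths.

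*Key words:* Vehicle-customer coordination; Dial-a-ride; Approximation algorithms; Ride-pooling.

## 1. Introduction

Some ride-sharing services ask customers to meet the vehicle a short walk from their door. Zhang et al. (2023) formulated the resulting *Dial-A-Ride problem with Vehicle-Customer Coordination* (DAR–VCC). Their experiments show that short walks are valuable, mostly through "upstream" changes to assignments and sequences rather than "downstream" changes to stop locations. These findings raise two questions. How much walking does efficient pooling require? And can efficient routes be computed with a guarantee?

Two lower bounds provide a benchmark. The *tour bound* $T$ is the length needed to visit all customers. The *flow bound* $F$ is total trip length divided by the capacity $Q$. When all trips share an origin, these bounds determine the optimum within a constant factor (Haimovich and Rinnooy Kan 1985). In dial-a-ride they do not, even in the plane, because pooled customers must be compatible at both ends.

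This paper determines the gap up to an absolute constant. We minimize driving distance in the $\ell_2$ or $\ell_1$ plane, serving all customers, without time windows. Each walking limit applies at both ends and lies between $\alpha$ and $1/4$ of the trip's length. The governing quantity is

$$\kappa=\min\{Q^{1/3},\ \alpha^{-1/2}\}.$$

We make three contributions.

- *A sharp bound* (Theorem 1). Every instance has a route of length $O(\kappa(F+T))$. For every $Q$ and $\alpha$, some instance requires $\Omega(\kappa(F+T))$. The worst-case cost of forbidding transfers is also $\Theta(\kappa)$.
- *Approximation algorithms* (Corollary 1). In the $\ell_2$ plane, the problem has a polynomial-time $O(\kappa)$-approximation that relaxes no constraint. In both norms, the classical door-to-door problem has an $O(Q^{1/3})$-approximation. We obtain the latter by designing a route for walking customers and then letting the vehicle do their walking.
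- *Nearly perfect pooling* (Theorem 2). For $\alpha>0$, all detours can be held to a fraction $\alpha$ of the trip. The route length is then within a factor $1+\eta$ of the perfect-pooling cost, plus $O((\alpha\eta)^{-2})$ times the door-to-door tour bound, for any $\eta\in[\alpha,1]$. For fixed $\eta$, the exponent of $\alpha$ is optimal.

From a practical standpoint, walking begins to reduce the worst-case gap at $\alpha\approx Q^{-2/3}$. Beyond that point, quadrupling the walking limit halves the gap, up to constants. Under ride-time limits, downstream adjustments alone can miss the optimum by an unbounded factor (Proposition 3).

## 2. Literature Review

*Dial-a-ride.* Let $N$ be the number of locations. In general metrics, Charikar and Raghavachari (1998) give an $O(\sqrt Q\log N)$-approximation. Gupta et al. (2010) obtain $O(\min\{\sqrt N,\sqrt Q\}\log^2N)$. Zhao and Xiao (2026a,b) give recent results for general metrics. On a line, a constant ratio is known (Krumke et al. 2000). To our knowledge, no exponent of $Q$ below $1/2$ was known in the plane.

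The closest result is the planar example of Gupta et al. (2010), in which forbidding transfers costs a factor $\tilde\Omega(N^{1/8})$. Our lower bound also uses random requests. It raises this gap to $\Omega(N^{1/4})$ and matches our upper bound in terms of $Q$. The empty-travel term in Section 6 comes from the stacker crane problem (Frederickson et al. 1978, Treleaven et al. 2013).

*Routing with flexible stops.* Gambella et al. (2018) and Zhang et al. (2023) develop exact and heuristic algorithms. Cachon et al. (2026) derive heavy-traffic laws when each request needs one flexible stop. Dumitrescu and Tóth (2015) give a constant-factor approximation for the shortest tour meeting arbitrary disks, which we use as a subroutine. Our problem adds paired stops and capacities.

*Multi-scale geometry.* Grouping requests with nearby endpoints is standard (Callahan and Kosaraju 1995). Applied separately to each range of trip lengths, it pays the tour bound once per range. Light networks avoid such repeated charges (Aldous and Kendall 2008, Chang et al. 2025), but let a path switch lines, which would mean a transfer. We use the theorem of Jones (1990), with stopping-time constructions modeled on the corona decompositions of David and Semmes (1991). Our packing steps are forms of busy-time scheduling (Flammini et al. 2010).

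## 3. Dial-A-Ride with Vehicle-Customer Coordination

Let $\|\cdot\|$ be the $\ell_2$ or $\ell_1$ norm, and let $|\cdot|$ be the Euclidean norm. Customer $j=1,\dots,n$ needs one seat from a home $H_j$ to a goal $G_j$, at distance $d_j=\|G_j-H_j\|>0$. The customer's *walking regions* are the balls of radius $W_j$ around these points. Throughout, we assume $0\le W_j\le d_j/4$ and set $\alpha=\min_jW_j/d_j$.

A *route* starts and ends at a depot and carries at most $Q$ customers at a time. Each customer boards once, in the first region, and alights later in the second. Let $\mathrm{OPT}$ be the minimum route length. The vehicle may wait, so walking speeds play no role. Routes of identical vehicles from the same depot can be concatenated, so fleet size plays no role either.

### 3.1. Preliminary results

Let $F=\sum_jd_j/Q$. Let $T$ be the length of a shortest closed curve through the depot that meets all walking regions. The proofs for this section appear in EC.1.

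**LEMMA 1.** *We have $\mathrm{OPT}\ge\max\{T,F/2\}\ge(F+T)/3$, even if transfers are allowed.*

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Running times count operations on real numbers. "Polynomial" means polynomial in $n$, the number of edges of the input tour, and the logarithm of its length divided by $\min_jd_j$.

### 3.2. Corridors

Dyadic squares are half-open. For such a square $q$, let $s(q)$ be its side and $Aq$ the closed concentric square of side $As(q)$. For a set $X$, let $w_X(Aq)$ be the width of the narrowest strip containing $X\cap Aq$.

**THEOREM (Jones 1990).** *For each $A\ge3$ there is a constant $C_A$ such that every compact connected planar set $X$ satisfies*

$$\sum_{q\text{ dyadic}}\frac{w_X(Aq)^2}{s(q)}\le C_A\,\mathrm{length}(X).\tag{1}$$

The usual statement has $A=3$. The general case follows because $Aq$ lies in the triple of an ancestor a fixed number of levels above $q$.

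Thus a short curve is nearly flat at most locations and scales. Lemma 2 supplies nearly straight paths that follow it there.

**LEMMA 2.** *Let $\Gamma$ be a closed polygonal curve of Euclidean length $L$ and diameter $\Delta$. Let $Z\subset\Gamma$ be finite, $\rho_0>0$ and $0<\delta\le\pi/4$. There are polygonal paths, called corridors, of total length $O(L/\delta^2)$, such that:*

1. *Each corridor meets $\Gamma$, and its edges make angles at most $\delta$ with one direction, its axis.*
2. *For every $z\in Z$ and $\rho\in[\rho_0,\Delta]$, some corridor has vertices $v,v'\in\Gamma$ within distance $\rho$ of $z$, with $|v-v'|\ge\rho/4$. It extends at least $60\rho$ along its axis on both sides of $v$.*

*They can be computed in time polynomial in $|Z|$, the number of edges of $\Gamma$, and $\log(L/\rho_0)$.*

## 4. Single-Scale Routing with Vehicle-Customer Coordination

Fix a closed polygonal tour $\Gamma$ through the depot that meets all walking regions. Let $L$ and $\Delta$ be its Euclidean length and diameter. Choose *endpoints* $x_j,y_j\in\Gamma$ in the two regions of customer $j$. Their distance $e_j=|x_j-y_j|$ lies in $[d_j/3,3d_j/2]$. Sections 4 and 5 use Euclidean lengths. The proofs for this section appear in EC.2.

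### 4.1. Loops and cells

Set $\beta=\max\{\alpha,Q^{-2/3}/4\}$. Let $\varepsilon$ be the power of two in $(\beta/8,\beta/4]$, and let $\mu=\varepsilon^{-1/2}=O(\kappa)$.

A *loop* for an endpoint $z$ of customer $j$ is either the point $z$ or the boundary of a rectangle that contains $z$ and has diameter at most $\varepsilon e_j$. A *loop route* drives a loop for $x_j$ and later a loop for $y_j$, for every $j$. It reserves a seat from the start of the first loop to the end of the second.

**LEMMA 3.** *A loop route of length $\ell$ yields a feasible route of length at most $\sqrt2\,\ell+\kappa F$.*

The *cell* of customer $j$ is the dyadic square $c\ni x_j$ with $s(c)\le e_j<2s(c)$. Both endpoints lie in $5c$. For a cell $c$, write $\rho_c=s(c)$ and let $n_c$ be its number of customers. Then

$$\sum_c\rho_cn_c/Q\le 3F/2.\tag{2}$$

The *fine squares* of $c$ are the dyadic squares of side $\varphi_c=\varepsilon\rho_c/4$. Their boundaries are loops for the endpoints of $c$ that they contain. We drop the subscript $c$ when it is clear.

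### 4.2. Bent squares and heavy cells

Apply Lemma 2 with $\delta=\pi/4$, $Z=\{x_1,\dots,x_n\}$ and $\rho_0=\min_c\rho_c$. Let $\Gamma'$ be the union of $\Gamma$ and the corridors. It is connected and has length $O(L)$. Set $\theta=1/256$, and call a dyadic square $p$ *bent* if $w_{\Gamma'}(100p)>\theta s(p)$. Equation (1) gives

$$\sum_{p\text{ bent}}s(p)=O(L).\tag{3}$$

We measure the irregularity around a cell by

$$a(c)=\frac1\rho\sum_{\substack{p\subset7c\text{ bent}\\ \varphi\le s(p)\le\rho}}s(p)\left(\frac{s(p)}\varphi\right)^{1/4}.$$

The cell is *heavy* if $a(c)\ge1$, and *light* otherwise. A bent cell is heavy.

**LEMMA 4.** *We have $\sum_c\rho_ca(c)=O(\varepsilon^{-1/4}L)$ and $\sum_c\rho_ca(c)^2=O(L/\varepsilon)$. Moreover, let $p_1,\dots,p_k\subset7c$ be disjoint dyadic squares with sides in $[\varphi,\rho]$. The number $M$ of fine squares inside them that meet $\Gamma$ satisfies*

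$$\varphi M=O\Big(\rho\,a(c)+\sum_is(p_i)\big(s(p_i)/\varphi\big)^{1/4}\Big).\tag{4}$$

**LEMMA 5.** *Let $R$ be a closed rectangle with a side longer than $\sqrt2\varphi$, and let $M\ge1$ fine squares meet $\Gamma\cap R$. From any point of $\partial R$, there is a closed walk of length $O(\operatorname{diam}R+\varphi M)$ that drives around each of these squares and stays within $\sqrt2\varphi$ of $R$.*

We call this walk the *local tour* of $R$. In a heavy cell, we cut the local tour of $5c$ into sections and run trips between pairs of sections. Long sections are costly per trip, while short sections create many pairs. Sections of length $\mu\rho$ balance these costs.

**PROPOSITION 1.** *The customers of all heavy cells can be served, using loops, by closed trips that start on $\Gamma$ and have total length $O(\mu(F+L))$.*

## 5. Multi-Scale Routing with Vehicle-Customer Coordination

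Light cells cannot be served separately. Along one straight road, that would pay for the road at every scale. We instead let cells of different sizes share a corridor. The proofs for this section appear in EC.3.

The *root* of a light cell $c$ is the largest dyadic square $q\supseteq c$ such that $s(q)\le\Delta$ and no dyadic square from $c$ to $q$, inclusive, is bent. A root has a bent parent or has side greater than $\Delta/2$. Only $O(1)$ roots are of the second kind, so Equation (3) gives

$$\sum_{q\text{ root}}s(q)=O(L).\tag{5}$$

Fix a root $q$ of side $\sigma$. Take the corridor that Lemma 2 provides for scale $\sigma$ and some $x_j\in q$, with its vertex $v$. Use orthonormal coordinates $(t,\xi)$ with the $t$-axis along the corridor's axis. Over $|t-t(v)|\le50\sigma$, the corridor is the graph of a 1-Lipschitz function $f$. This graph is the *base* of $q$. The *height* of a point $z$ is $h(z)=|\xi(z)-f(t(z))|$.

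**LEMMA 6.** *Let $c$ be a light cell with root $q$, and let $p$ be a dyadic square with $c\subseteq p\subseteq q$. Every $z\in\Gamma\cap7p$ satisfies $h(z)<3\theta s(p)$.*

Consider the endpoints of all light cells with root $q$. If $h(z)>0$, let $I(z)$ be the half-open dyadic interval containing $t(z)$ with $h(z)\le|I(z)|<2h(z)$. The inclusion-maximal intervals among these are disjoint. For each maximal interval $I$, with midpoint $m$, define the *box*

$$B(I)=\bar I\times\big[f(m)-2|I|,\ f(m)+2|I|\big].$$

It has diameter less than $5|I|$ and contains every endpoint $z$ with $I(z)\subseteq I$. We say that these endpoints *use* the box. Their *gate* is the point where the base crosses its left side. An endpoint of height zero is its own gate.

A box used by an endpoint of $c$ is *small for $c$* if $5|I|\le\varepsilon\rho_c$. Its boundary is then a loop for that endpoint. Otherwise the box is *large for $c$*, and we use its local tour.

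**LEMMA 7.** *For a light cell $c$:*

1. *Every box it uses has $|I|<\rho/40$.*
2. *The two gates of each of its customers are distinct.*
3. *The local tours of the boxes that are large for $c$ have total length $O(\rho\,a(c))$.*

Because the maximal intervals are disjoint, driving around small boxes costs at most a constant times the distance driven along the base. This holds however many scales the vehicle serves.

**PROPOSITION 2.** *The customers of all light cells can be served, using loops, by closed trips that start on $\Gamma$ and have total length $O(F+\varepsilon^{-1/4}L)$.*

We can now state the main result.

**THEOREM 1.** *Consider the problem of Section 3 in the $\ell_2$ or $\ell_1$ plane, and let $\kappa=\min\{Q^{1/3},\alpha^{-1/2}\}$.*

1. *Every instance satisfies $\mathrm{OPT}=O(\kappa(F+T))$. Given a polygonal tour of length $L$ through the depot and all walking regions, a route of length $O(\kappa(F+L))$ can be computed in polynomial time.*
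2. *For every $Q\ge1$ and $\alpha\in[0,1/4]$, some instance with $W_j=\alpha d_j$ has $\mathrm{OPT}=\Omega(\kappa(F+T))$.*

SKETCH OF THE PROOF (FOR DETAILS, SEE EC.3). The upper bound combines Propositions 1 and 2 with Lemma 3. For the lower bound, we place random requests between two grids of side $k\approx\kappa^2$, with $F+T=O(k^2)$. No curve of length $k^{3/2}/1000$ passes near both ends of $Q$ requests. Yet $kQ$ requests must be served, which forces a length of order $k^{5/2}$. □

**COROLLARY 1.** *The problem has a polynomial-time $O(\kappa)$-approximation in the $\ell_2$ plane. If all $W_j=0$, it has a polynomial-time $O(Q^{1/3})$-approximation in both norms.*

A *transfer* sets a customer down at an intermediate point, to be collected there later.

**COROLLARY 2.** *In both norms, the worst-case ratio between $\mathrm{OPT}$ and the optimum with transfers is $\Theta(\kappa)$.*

## 6. Dial-A-Ride with Ride-Time Limits

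The routes above may involve long rides. We now assume $\alpha>0$ and call a route *direct* if each customer $j$ rides at most $(1+\alpha)d_j$. The proofs for this section appear in EC.4.

Let $T_0$ be the length of a shortest tour through the depot and all homes and goals. Let $E$ be the minimum length of a perfect matching between the $n$ goals and the $n$ homes. The cost of *perfect pooling*, including empty travel, is

$$F^*=\Big(\sum_jd_j+E\Big)\Big/Q.$$

We first design lines, and then fill vehicles along each line.

**LEMMA 8.** *For $0<\delta\le\pi/4$, there are polygonal lines of total length $O(T_0/\delta^2)$ with the following property. For each $j$, one line passes within $O(\delta d_j)$ of both $H_j$ and $G_j$, and its length between these passages is $(1\pm O(\delta))d_j$. Each line lies within a constant times its length of a fixed tour of length at most $2T_0$ through the depot.*

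**LEMMA 9.** *Let rides be intervals of lengths $\ell_j$ in $[0,\Lambda]$, all in one direction, and let $0<\gamma\le1$. They can be assigned to one-way trips of capacity $Q$ and total length at most $(1+\gamma)\sum_j\ell_j/Q+O(\Lambda/\gamma^2)$.*

**THEOREM 2.** *Let $\alpha>0$ and $\eta\in[\alpha,1]$. In both norms, a direct route of length at most*

$$(1+\eta)F^*+O\big(T_0/(\alpha\eta)^2\big)$$

*can be computed in time polynomial in the instance parameters of Section 3 and $1/\alpha$. If $W_j=\alpha d_j$ for all $j$, every route has length at least $(1-4\alpha)F^*$. Moreover, some such instances have $F^*+T_0=O(1)$ while every direct route has length $\Omega(\alpha^{-2})$.*

These gains can require upstream re-optimization.

**PROPOSITION 3.** *For each $\alpha\in(0,1/4]$, there are instances with arbitrarily large $n$ and $W_j=\alpha d_j$ that have a direct route of length $2$. However, every direct door-to-door route still has length $\Omega(\alpha^2\sqrt n)$ after its stops are moved within the walking regions, in unchanged order.*

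## 7. Conclusion

In the plane and without time windows, the tour and flow bounds determine the dial-a-ride optimum within a factor $\Theta(\min\{Q^{1/3},\alpha^{-1/2}\})$. Any fixed relative walking allowance thus removes the dependence on capacity.

The lower bounds are structural, not computational, so better approximation ratios may be possible against stronger benchmarks. We have not optimized the constants. Time windows, customer rejection and pickup-only flexibility are not covered.

## Appendix EC.1: Proofs on the Model and Corridors (Section 3)

### Proof of Lemma 1

Every route meets all walking regions. Customer $j$ rides at least $d_j-2W_j\ge d_j/2$ in total, and at most $Q$ customers ride at once. □

### Proof of Lemma 2

*Splitting arcs.* For an arc $I$ of $\Gamma$ with ends $v,v'$, let

$$r=\max_{z\in I}\min\{|z-v|,|z-v'|\}.$$

Split $I$ at a maximizer. Some point of $I$ is equidistant from the ends, so $|v-v'|\le2r$. The arc lies in the two disks of radius $r$ around its ends, so $\operatorname{diam}I\le4r$. The chords of both children have lengths in $[r,3r]$.

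Start with $\Gamma$, cut open at one point. Fix one parameter value for each point of $Z$. Keep splitting every arc that contains one of these values and has diameter at least $\rho_0$.

If $\Gamma$ has $m$ edges, an arc has length at most $(m+1)$ times its diameter. Each child therefore has between a fraction $1/(4m+4)$ and a fraction $1-1/(4m+4)$ of its parent's length. The depth is $O(m\log(2L/\rho_0))$, and $O(|Z|)$ arcs are split at each depth.

Given $z$ and $\rho$, follow the arcs containing $z$ down to the first one of diameter less than $\rho$. Its ends lie within $\rho$ of $z$. Its parent has diameter at least $\rho$, so its chord has length at least $\rho/4$.

*Grouping chords.* Call the two children of $\Gamma$ *seeds*. For a seed $J$, let $u$ be the unit direction of its chord and $|J|$ the chord's length. Starting from this chord, replace a chord by its two children whenever both make angles at most $\delta$ with $u$. If a chord has children and one of them deviates by more than $\delta$, keep the chord and declare both children new seeds.

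This produces a path of length at most $\sqrt2|J|$ for each seed. The ends of every arc other than $\Gamma$ are vertices of one such path.

Let $P_J$ be obtained from the path of $J$ by also making the replacements that created new seeds. A deviating chord has at least a quarter of the combined length of itself and its sibling. Hence

$$\mathrm{length}(P_J)-|J|=\sum_{e\in P_J}\big(|e|-\langle e,u\rangle\big)\ge\frac{1-\cos\delta}4\sum_{J'\text{ created by }J}|J'|.$$

Summed over all seeds, the left side telescopes to at most the total chord length of the unsplit arcs, which is at most $L$. Thus $\sum_J|J|=O(L/\delta^2)$.

Finally, extend each path at both ends, parallel to $u$, by 250 times its length. These are the corridors. □

## Appendix EC.2: Proofs on Single-Scale Routing (Section 4)

### Proof of Lemma 3

A rectangle defining a loop for customer $j$ has $\|\cdot\|$-diameter at most $\sqrt2\,\varepsilon e_j<\beta d_j$.

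Suppose $\beta=\alpha$. The walking region is connected, contains the endpoint, and is too large to lie inside the rectangle. It therefore meets the loop.

Otherwise, $\beta=Q^{-2/3}/4>\alpha$ and $\kappa=Q^{1/3}$. Drive from each loop to its endpoint and back. These detours cost at most $4\beta\sum_jd_j=\kappa F$.

In either case, changing the norm multiplies the loop route's length by at most $\sqrt2$. □

### Proof of Lemma 4

For $i\ge0$ with $2^i\varphi\le\rho$, let $\rho\,b_i(c)$ be the total side length of the bent squares of side $2^i\varphi$ inside $7c$. Then $a(c)=\sum_i2^{i/4}b_i(c)$, and there are $O(\log(1/\varepsilon))$ terms, with $2^i\le4/\varepsilon$.

For fixed $i$, a bent square is counted by at most 49 cells. Equation (3) gives $\sum_c\rho_cb_i(c)=O(L)$. Summing over $i$ proves the first bound.

Counting all squares of the given side shows that $b_i(c)=O(2^{-i}/\varepsilon)$. By the Cauchy–Schwarz inequality,

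$$a(c)^2\le\Big(\sum_i2^{-i/4}\Big)\sum_i2^{3i/4}b_i(c)^2=O\Big(\frac1\varepsilon\sum_i2^{-i/4}b_i(c)\Big).$$

Multiplying by $\rho_c$ and summing proves the second bound.

For Equation (4), let $\nu(p)$ count the fine squares in $p$ that meet $\Gamma$. Put $g(p)=(s(p)/\varphi)^{5/4}$. We claim that, for $s(p)\ge\varphi$,

$$\nu(p)\le256^2\Big(g(p)+256\sum_{p'\subseteq p\text{ bent},\ s(p')\ge\varphi}g(p')\Big).$$

This is immediate if $s(p)<256\varphi$. Otherwise, divide $p$ into a $256\times256$ grid and apply induction to the subsquares that meet $\Gamma$.

If $p$ is not bent, $\Gamma\cap p$ lies in a strip whose width is one grid step. The strip meets at most four subsquares in each column, or at most four in each row. Since $4\cdot256=256^{5/4}$, their $g$-values sum to at most $g(p)$. If $p$ is bent, the sum is at most $256g(p)$, which the term $p'=p$ pays for.

This proves the claim. Multiply it by $\varphi$ and sum over the disjoint squares $p_i$. □

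### Proof of Lemma 5

The boundaries of the fine squares meeting one component of $\Gamma\cap R$ form a connected set.

Each component meets $\partial R$, unless $\Gamma$ lies in the interior of $R$. In that case, add one segment joining these boundaries to $\partial R$. A fine square that meets $\partial R$ has a boundary point on $\partial R$, because it cannot contain $R$.

We obtain a connected graph of length $O(\operatorname{diam}R+\varphi M)$ that contains $\partial R$. Traverse its edges twice, and insert one complete turn around each square. □

### Proof of Proposition 1

Apply Equation (4) to the 49 squares of side $\rho$ in $7c$. By Lemma 5, the local tour of $5c$ has length at most $\lambda_c\rho$, where $\lambda_c=C(\varepsilon^{-1/4}+a(c))$ for an absolute constant $C\ge1$.

Cut this tour into $O(1+\lambda_c/\mu)$ sections of length $O(\rho\min\{\lambda_c,\mu\})$, without interrupting a turn around a square. Assign each customer to the ordered pair of sections containing the customer's two loops. Divide the customers of each pair into batches of $Q$, with at most one incomplete batch.

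For each batch, leave from a point of $\Gamma\cap c$, drive the first section, drive the second, and return. There are $n_c/Q+O(1+\lambda_c^2/\mu^2)$ such trips. Their total length is

$$O\big(\rho\,(\mu n_c/Q+\lambda_c+\lambda_c^2/\mu)\big).$$

Heavy cells have $a(c)\ge1$, so Lemma 4 gives $\sum_{\rm heavy}\rho_c=O(\varepsilon^{-1/4}L)$. Applying that lemma again,

$$\sum_{\rm heavy}\rho_c\lambda_c=O(\varepsilon^{-1/2}L),\qquad\sum_{\rm heavy}\rho_c\lambda_c^2=O(L/\varepsilon).$$

Equation (2) and $\mu^2=1/\varepsilon$ complete the proof. □

## Appendix EC.3: Proofs on Multi-Scale Routing (Section 5)

### Proof of Lemma 6

We first prove the following fact for any dyadic square $p$ with $s(p)\le\sigma$:

$$z\in\Gamma\cap7q\cap7p\quad\text{and}\quad3\theta s(p)\le h(z)\le10s(p)\quad\Longrightarrow\quad p\text{ is bent.}\tag{EC.1}$$

Write $t=t(z)$ and $h=h(z)$. The base is defined over $[t,t+h]$. The points $z$, $(t,f(t))$ and $(t+h,f(t+h))$ all belong to $\Gamma'$. Their triangle has area $h^2/2$ and diameter at most $\sqrt5h$. It therefore lies in $100p$ and has width at least $h/\sqrt5>\theta s(p)$. This proves (EC.1).

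Every $z\in7q$ satisfies $|z-v|\le(4\sqrt2+1)\sigma$. Hence $h(z)\le\sqrt2|z-v|<10\sigma$. Since $q$ is not bent, (EC.1) proves the lemma for $p=q$.

Now descend from $q$ toward $c$. The square $7p$ lies in the sevenfold dilate of the parent of $p$. By induction, its points on $\Gamma$ have height less than $6\theta s(p)$. Since $p$ is not bent, (EC.1) lowers this bound to $3\theta s(p)$. □

### Proof of Lemma 7

*Part 1.* Suppose an endpoint $z$ of $c$ uses $B(I)$. Write $I=I(z')$, where $z'$ is an endpoint of a light cell with the same root. Then $|I|/2<h(z')\le|I|$ and $|z-z'|<5|I|$. Lemma 6 gives $h(z')<3\theta\sigma$, so $5|I|<\sigma$.

Let $p$ be the smallest dyadic square from $c$ to $q$ with $s(p)\ge5|I|$. Since $z\in5p$, we have $z'\in7p$. Lemma 6 gives $|I|<6\theta s(p)<s(p)/40$. If $p\ne c$, its child containing $c$ would also have side at least $5|I|$. Hence $p=c$.

*Part 2.* Since $f$ is 1-Lipschitz,

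$$\rho\le e_j\le2|t(x_j)-t(y_j)|+h(x_j)+h(y_j).$$

By Lemma 6, the $t$-coordinates of the endpoints differ by more than $\rho/3$. By Part 1, each differs from that of its gate by less than $\rho/40$.

*Part 3.* A large box has $|I|>4\varphi/5$. Both $|I|$ and $\varphi$ are powers of two, so $|I|\ge\varphi$ and Lemma 5 applies.

With $z'$ as above, the dyadic square of side $|I|$ containing $z'$ is bent, by (EC.1). It lies in $7c$, by Part 1. Any one square arises in this way from at most three intervals. Summing over the boxes large for $c$ therefore gives

$$\sum_I|I|\,(|I|/\varphi)^{1/4}=O(\rho\,a(c)).\tag{EC.2}$$

Cover each of these boxes by $O(1)$ dyadic squares of side $|I|$ inside $7c$. Among all the covering squares, keep the inclusion-maximal ones, which are disjoint. Apply Equation (4) to them.

A fine square meets at most three large boxes, since their intervals are disjoint and have length at least $\varphi$. Lemma 5 and (EC.2) now give the result. □

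### Proof of Proposition 2

Fix a root $q$. For each of its light cells $c$, the gates and box intervals used by $c$ lie in a $t$-interval of length less than $8\rho_c$.

We use the standard one-third trick. Consider the two grids of intervals

$$2^k\big([0,1)+m\big)\quad\text{and}\quad2^k\big([0,1)+m+(-1)^k/3\big),\qquad k,m\in\mathbb Z.$$

Within each grid, intervals are nested or disjoint. At scale $2^k$, endpoints of different grids are at least $2^k/3$ apart. So any interval lies in a grid interval at most six times as long.

Choose such a grid interval $J(c)$, of length at most $48\rho_c$, containing the gates and box intervals of $c$. Restrict all intervals to the range of the base.

*Packing.* Each customer travels left or right between two distinct gates. Divide the customers of $c$ into at most $n_c/Q+2$ batches, each with one direction and at most $Q$ customers. Give a batch the interval $J(c)$ and a weight equal to its size divided by $Q$.

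Treat each grid and direction separately. Order the batches by nonincreasing interval length. The *level* of a batch is the integer part of the total weight of the earlier batches whose intervals contain its own.

The intervals containing a point $t$ form a chain. Thus the batches of one level have total weight less than 2 at $t$. Moreover, if level $k$ occurs at $t$, the total weight there is at least $k$. Let $U_k$ be the union of the intervals of level $k$. Integrating over $t$ gives

$$\sum_k|U_k|\le100\sigma+48\sum_c\rho_cn_c/Q.\tag{EC.3}$$

*Driving.* Fix a component $U$ of some $U_k$. Its customers' intervals overlap fewer than $2Q$ deep. Greedy interval coloring therefore divides them into two groups, each overlapping at most $Q$ deep.

For each group, drive along the base over $U$ in the required direction, and then return empty. Reserve each customer's seat throughout $J(c)$. At the gates, make two kinds of excursion:

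- Drive once around each box that is small for a customer of the group. Their intervals are disjoint subsets of $U$, so these loops cost at most $10|U|$.
- For each batch represented in the group, drive the local tours of the large boxes that it uses. By Lemma 7, this costs $O(\rho_ca(c))$ per batch.

Every customer receives both loops in the correct order. One further round trip along the base, from $v\in\Gamma$, connects these trips.

Since $a(c)<1$, Equation (EC.3) bounds the total for this root by

$$O\Big(\sigma+\sum_c\rho_c\big(n_c/Q+a(c)\big)\Big).$$

Sum over roots, using Equations (2) and (5) and Lemma 4. □

### Proof of Theorem 1

*Upper bound.* Follow $\Gamma$ and insert the trips of Propositions 1 and 2. This is a loop route of length $O(\mu(F+L))$. Lemma 3 gives a feasible route of length $O(\kappa(F+L))$. A shortest tour meeting the regions can be taken polygonal, which gives the bound in terms of $T$.

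For the running time, replace $Q$ by $n$ if $Q>n$. The flow bound is then at most $\max_jd_j=O(L)$, and $\kappa$ does not increase. We now have $1/\varepsilon=O(n^{2/3})$.

For each cell, we test whether its ancestors of side at most $\Delta$, and $O(\varepsilon^{-2})$ nearby squares, are bent. Each test computes the width of a polygonal set. Lemma 2, the local tours and the packing also take polynomial time.

*Lower bound.* If $\kappa$ is bounded by a constant, Lemma 1 suffices. Otherwise, let $k=\lfloor\kappa^2\rfloor$ be large. Then $\alpha k\le1$ and $k^{3/2}\le Q$.

Place the depot at the origin and create $n=kQ$ customers. Choose their homes uniformly from $\{0,\dots,k-1\}^2$ and their goals uniformly from the translate of this grid by $(2k,0)$, all independently. We have $d_j\le4k$, so $W_j\le4$ and $F+T=O(k^2)$.

Let $m=\lfloor k^{3/2}/1000\rfloor$. Given a curve of length at most $m$, take $m+1$ equally spaced points along it and round their coordinates down. Consecutive lattice points differ by at most one in each coordinate.

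Let $S$ be the set of lattice points within $\ell_\infty$ distance 6 of this sequence. It contains every home and goal whose walking region meets the curve, and $|S|\le169(m+1)\le338m$. The number of sequences for which $S$ meets the home grid is at most

$$(k+2m+12)^2\,9^m\le e^{3m}.$$

For a fixed sequence, a customer has both home and goal in $S$ with probability at most $(338m/k^2)^2\le0.115/k$. The probability that at least $Q$ customers do so is at most

$$\binom{kQ}{Q}(0.115/k)^Q\le(0.115e)^Q<e^{-Q}.$$

Since $3m<Q$, a union bound gives an instance in which no curve of length at most $m$ meets both regions of $Q$ customers.

Cut any route of length $\ell$ into $\lceil\ell/m\rceil$ such curves. Each customer either has both stops in one piece or is on board at a cut. Therefore $kQ\le2Q\lceil\ell/m\rceil$, and

$$\ell\ge m(k/2-1)=\Omega(k^{5/2})=\Omega(\kappa(F+T)).\qquad\square$$

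### Proof of Corollary 1

Dumitrescu and Tóth (2015, Theorem 1) compute, in polynomial time, a tour meeting any given disks whose length is within an absolute constant of optimal. Apply this to the regions of positive radius. Visit the depot and the remaining regions by doubling a minimum spanning tree, and join the two tours.

This gives $L=O(T)$. If all $W_j=0$, the spanning tree alone suffices, in either norm. Theorem 1 and Lemma 1 complete the proof. □

### Proof of Corollary 2

The upper bound follows from Theorem 1 and Lemma 1.

In the lower-bound instance, order the customers along a tour of the home grid and divide them into $k$ consecutive groups of $Q$. Bringing all groups to the depot costs $O(k^2)$. Regrouping them along a tour of the goal grid and delivering them costs the same.

The ratio is therefore $\Omega(\sqrt k)=\Omega(\kappa)$. The instance has $N=O(k^2)$ locations, which also gives the bound $\Omega(N^{1/4})$ stated in Section 2. □

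## Appendix EC.4: Proofs on Ride-Time Limits (Section 6)

### Proof of Lemma 8

We may assume that $\delta$ is below a small absolute constant. Let $\Gamma$ be a tour through the depot and all addresses, of length at most $2T_0$. Define cells using $x_j=H_j$ and $y_j=G_j$. Include as lines all corridors of Lemma 2 for angle $\delta$, with $Z$ and $\rho_0$ as in Section 4.2.

For a cell $c$, put $w=w_\Gamma(7c)$. The set $\Gamma\cap7c$ lies in a rectangle of width $w$ and length at most $10\rho$.

*Case $w<\delta\rho$.* Apply Lemma 2 at $H_j$ and scale $\rho$. The vertices $v,v'$ lie in the rectangle and are at least $\rho/4$ apart. Hence every edge of that corridor makes an angle $O(\delta)$ with the rectangle's axis. The corridor passes through $v$ and extends beyond both addresses. It therefore passes within $O(\delta\rho)$ of both.

*Case $w\ge\delta\rho$.* Each segment $H_jG_j$ of the cell makes an angle $O(w/\rho)$ with the axis. Choose $O(w/(\delta\rho))$ directions, spaced by $\delta$, covering this range.

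Perpendicular to each chosen direction, the rectangle has extent $O(w)$. Cover it by $O(w/(\delta\rho))$ parallel segments, of length $O(\rho)$ and spacing $\delta\rho$. One of these segments passes within $O(\delta\rho)$ of both addresses of each customer.

These segments have total length $O(w^2/(\delta^2\rho))$. By Equation (1), the sum over cells is $O(T_0/\delta^2)$.

In both cases, all edges of the line lie within angle $\delta$ of one direction. In either norm, the length of a subpath is thus at most $1+O(\delta)$ times the distance between its ends. Each corridor meets $\Gamma$, and each added segment lies within $O(\rho)$ of it. □

### Proof of Lemma 9

Round $\gamma$ down to a power of two, and treat intervals as half-open. A ride has *class* $i$ if its length is in $[2^i,2^{i+1})$. Round its endpoints outward to **odd** multiples of $g_i=\gamma2^i/4$. This lengthens it by a factor at most $1+\gamma$, and it stays within $[-\Lambda,2\Lambda]$.

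A *type* consists of a class and a rounded interval. Serve as many rides of each type as possible in full trips. Fewer than $Q$ remain per type.

Process the remaining rides type by type, in decreasing class order. Put a ride on an existing seat if that seat is free throughout its rounded interval. Otherwise, open a new trip on that interval. Each type opens at most one trip.

Suppose a trip is opened on an interval $I$ of class $i$. Any seat free at some point of $I$ is not free throughout $I$. So $I$ contains an endpoint of that seat's trip or of a ride already assigned to the seat.

All these endpoints are multiples of $g_i$, and $I$ contains $O(1/\gamma)$ such multiples. Each is an odd multiple of at most one $g_{i'}$. It is therefore an endpoint of $O(1/\gamma)$ types. Each type accounts for at most $2Q$ seats, through its trip and its remaining rides.

Hence $O(Q/\gamma^2)$ seats are free at each point of $I$, both before and after the opening. The number of free seats increases only at openings, so this bound holds everywhere at termination. Integrating,

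$$Q\cdot(\text{total trip length})\le(1+\gamma)\sum_j\ell_j+O(Q\Lambda/\gamma^2).$$

Finally, restrict the trips to $[0,\Lambda]$. □

### Proof of Theorem 2

*Construction.* Take $\delta=c_0\alpha$ and $\gamma=c_0\eta$ for a small absolute constant $c_0$. Lemma 8 then respects all walking and ride limits. Apply Lemma 9 to both directions of every line, measuring length in $\|\cdot\|$. With ride lengths $\ell_j=(1\pm O(\delta))d_j$, the total trip length is

$$S\le(1+\gamma)\sum_j\ell_j/Q+O\big(T_0/(\gamma\delta)^2\big).$$

Let $E'$ be the minimum length of a perfect matching from trip ends to trip starts. We bound it by transporting $Q$ units from each trip end to the trip starts.

Follow every seat backward along its empty stretches. These have total length $QS-\sum_j\ell_j$. They lead from trip ends and boarding points to alighting points and trip starts. Complete this flow by sending one unit from each alighting point to a boarding point, according to the matching that defines $E$. This costs at most $E+O(\delta)\sum_jd_j$.

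The flow is balanced at all boarding and alighting points. Dividing it by $Q$ and using the integrality of bipartite matching gives

$$QE'\le QS-\sum_j\ell_j+E+O(\delta)\sum_jd_j.$$

Consequently,

$$S+E'\le F^*+O(\gamma+\delta)F+O\big(T_0/(\gamma\delta)^2\big).$$

The trips and the matching form closed walks. Each contains a trip start, which lies on a line and at which the vehicle is empty. By Lemma 8, the lines and the depot belong to a connected network of length $O(T_0/\delta^2)$. Traverse this network twice and insert the closed walks. For small $c_0$, this proves the upper bound. Every step is polynomial.

*Lower bound on all routes.* Assign each customer to a seat. Read cyclically, the empty stretches of the seats match alighting points to boarding points. If $W_j=\alpha d_j$, a route of length $\ell$ therefore satisfies

$$Q\ell\ge(1-2\alpha)\sum_jd_j+E-2\alpha\sum_jd_j\ge(1-4\alpha)QF^*.$$

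*Optimality of the exponent.* We may assume $\alpha\le1/40$. Let $k=\lfloor1/(40\alpha)\rfloor$. For every $u,v\in\{0,1/k,\dots,1\}$, create a customer from $(u,-u)$ to $(2+v,2-v)$. Set $Q=n$ and put the depot at the origin. Then $2\sqrt2\le d_j\le4$, $W_j\le4\alpha$, and $F^*+T_0=O(1)$.

As a home moves along its segment, its distance to a fixed goal is constant in $\ell_1$. In $\ell_2$, it changes at rate at most $1/\sqrt5$. So for distinct homes $H,H'$ and any goal $G$,

$$\|H-H'\|+\|H'-G\|-\|H-G\|\ge\tfrac12\|H-H'\|>20\alpha.$$

Suppose two customers with different homes are on board together. The one who boards first, say $j$, passes the other's boarding point. Walking saves at most $16\alpha$ on this path, so the ride exceeds $d_j+4\alpha\ge(1+\alpha)d_j$.

The case of different goals is symmetric. Thus a direct route pools no customers and has length at least $2n=\Omega(\alpha^{-2})$. □

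### Proof of Proposition 3

Take as homes a $k\times k$ grid spanning $[0,\alpha/8]^2$, and as goals its translate by $(1,0)$. Create all $n=k^4$ requests. Set $Q=n$ and put the depot at the origin. Everyone can board at $(0,0)$ and alight at $(1,0)$, which gives a direct route of length 2.

In a direct door-to-door route, each ride has length at most 2. It therefore visits $O(k/\alpha)$ distinct addresses.

At any moment, the homes of all customers on board lie on the ride of the one who boarded first. Their goals lie on the ride of the one who will alight last. So $O(k^2/\alpha^2)$ customers are on board.

Every customer is on board during some move from a pickup directly to a dropoff. There are thus $\Omega(\alpha^2k^2)$ such moves. Each still has length at least $1/3$ after its stops are moved within the walking regions. □
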